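# The Kuhn-Tucker Theorem in Density and Spin-Density Functional Theory

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear equation among the restrictions of a concave program rules out Slater's condition. Uzawa [19, Theorem 3] showed that in finite dimension Lagrangian multipliers exist nevertheless. It is enough that the restrictions which bind on the whole feasible set be linear, and that each non-negative variable be positive at some feasible vector. When there is one equation for each point of space, separation yields only a linear functional with no evident continuity, whereas one wants a price at each point.

A prominent program of this kind is that of Lieb [14]: minimize the energy of a mixed state of $N$ fermions whose density $\rho(x)$ is prescribed. The multiplier is an external potential $V$, and the saddle-point property says that the optimum is a mixture of ground states of

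$$\sum_{i=1}^N\big(-\Delta_i+V(x_i)\big)+\sum_{i<j}w(x_i-x_j).$$

Whether $V$ exists is the *ensemble $v$-representability problem*. It goes back to Hohenberg and Kohn [10], and the method of Kohn and Sham [11] presupposes a positive answer for $w=0$. In the spin-density theory of von Barth and Hedin [2], the density is a positive semidefinite matrix $R(x)$ and $V(x)$ is a Hermitian matrix.

Positive answers are known on lattices [6], for general restrictions in finite dimension [20], after coarse-graining [12], for strictly positive densities in one dimension [18, 5], and near gapped non-interacting systems [15]. Sutter et al. [18] pose the continuum problem as that of finding as large a set of densities as possible, each represented by a self-adjoint Hamiltonian. Generalized potentials have to be admitted even for one particle, where $V$ must equal $\Delta\sqrt\rho/\sqrt\rho$ up to a constant [7]. A recent preprint [16] gives a molecular density with no Kohn-Sham potential in $L^{3/2}+L^\infty$.

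We shall show that, with generalized potentials, the set can be taken to be *all* densities, and all spin-density matrices, of mixed states with finite kinetic energy. The dimension is arbitrary, and no positivity, continuity, boundedness or constancy of rank is required. The interaction is assumed non-negative and form-bounded, as the Coulomb repulsion is. The potential solves, in a weak sense,

$$VR+RV=\Delta R+(\text{an integrable function})$$

(Theorem 2). It defines a self-adjoint operator on the wave functions with values in the range of $R(x)$, and the optimum is a mixture of ground states (Theorem 3). For a scalar density, $V$ is a function with $V\rho\in L^1$ if and only if $\Delta\rho\in L^1$ (Theorem 4). The difference between the interacting and non-interacting potentials is always a function. We make no claim about pure states, uniqueness, or membership of $V$ in $L^{3/2}+L^\infty$.

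Our first step is to discard the states which violate the counterpart of Uzawa's positivity condition; this is facial reduction in the sense of [4]. The main work is to prove that every multiplier of the reduced problem is automatically regular. The use of positivity to obtain integrable prices is in the spirit of Bewley [3]. Our formula for $V$ extends one which Levy, Perdew and Sahni [13] derived for a given potential. For one spinless particle our operator is the energy-form Hamiltonian of [1].

## 2. The Maximum Problem and Its Lagrangian Form

Fix integers $d,N,m,p\ge1$. The one-particle space is $L^2(\mathbb R^d;\mathbb C^m)\otimes\mathbb C^p$. The first internal index will be observed and the second summed over. For electrons, $(m,p)=(1,2)$ gives the ordinary density and $(m,p)=(2,1)$ the spin-density matrix. The interaction $w$ is an even measurable function with

$$w\ge0,\qquad \int w|f|^2\le C\|f\|_{H^1}^2\quad\text{for all } f\in H^1(\mathbb R^d).\tag{1}$$

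We put $W=\sum_{i<j}w(x_i-x_j)$.

A *family* is an element $\Theta$ of $H^1(\mathbb R^d;\mathbb C^m\otimes K)$, where $K$ is a separable Hilbert space. An orthonormal basis of $K$ turns $\Theta(x)$ into a matrix with $m$ rows and with columns $\theta_\alpha(x)$. For two families over the same $K$, the $m\times m$ matrix $\Theta\Theta'^*=\sum_\alpha\theta_\alpha\theta_\alpha'^*$ does not depend on the basis. We write $|\cdot|$ for the pointwise Hilbert-Schmidt norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product, the latter linear on the right. Derivatives $\partial$ of composite functions are computed along almost every line parallel to an axis.

Let $Y=(Y_k)$ be a square-summable sequence of $N$-particle functions. We denote by $Y^{(i)}$ the same object regarded as a function of $x_i$ with values in $\mathbb C^m\otimes K$. Here $\mathbb C^m$ belongs to particle $i$, and $K$ carries all other variables and indices, including $k$. Let $\mathcal P$ be the convex cone of operators

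$$\Gamma=\frac1N\sum_k|Y_k\rangle\langle Y_k|,\qquad Y_k\text{ antisymmetric},\quad\sum_k\|Y_k\|_{H^1}^2<\infty .$$

The density and the energy,

$$R_\Gamma=Y^{(1)}Y^{(1)*},\qquad \mathcal E(\Gamma)=\frac1N\sum_k\int\big(|\nabla Y_k|^2+W|Y_k|^2\big),$$

depend only on $\Gamma$, and linearly. We have $\int\operatorname{tr}R_\Gamma=N\operatorname{Tr}\Gamma$.

Throughout, $R(x)$ is a given positive semidefinite $m\times m$ matrix function, $\rho=\operatorname{tr}R$, and

$$\sqrt R\in H^1,\qquad\int\rho=N.\tag{2}$$

MAXIMUM PROBLEM. *Maximize $-\mathcal E(\Gamma)$ subject to $\Gamma\in\mathcal P$ and $R_\Gamma=R$.*

By Lemma 1 below, (2) says only that there is a feasible operator of trace one.

On the whole cone $\mathcal P$ there need be no multiplier. Take $d=N=m=p=1$, so that the least energy is $\int|(\sqrt\rho)'|^2$. Let $\rho$ be smooth, equal to $x^2$ near $0$ and positive elsewhere. Let $0\le\eta\in C_c^\infty$ equal $1$ near $0$. Replacing $\rho$ by $\rho+t\eta$ lowers the least energy by $\pi\sqrt t+O(t)$, and no linear functional can offset this. The same square root underlies Uzawa's example $f(x)=x$, $g(x)=-x^2$.

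We therefore call a family *dominated* if $\Theta\Theta^*\le cR$ almost everywhere for some constant $c$, and define

$$\begin{aligned}
\mathcal P_R&=\{\Gamma\in\mathcal P:\ R_\Gamma\le cR\text{ for some }c\},\\
\mathcal M&=\{\phi\in H^1(\mathbb R^d;\mathbb C^m):\ \phi\phi^*\le cR\text{ for some }c\},\\
\mathcal X&=\{\Theta\Theta^*-\Theta'\Theta'^*:\ \Theta,\Theta'\text{ dominated families}\}.
\end{aligned}$$

The space $\mathcal M$ contains $\sqrt R\,C_c^\infty(\mathbb R^d;\mathbb C^m)$. Its closure in $L^2$ is therefore

$$\mathcal H=\{\phi\in L^2:\ \phi(x)\in\operatorname{ran}R(x)\text{ a.e.}\}.$$

For $\Gamma\in\mathcal P_R$ and any real linear functional $v$ on $\mathcal X$, the *Lagrangian form* is

$$\varphi(\Gamma,v)=-\mathcal E(\Gamma)+v(R-R_\Gamma).$$

SADDLE-POINT PROBLEM. *Find $\bar\Gamma\in\mathcal P_R$ and $v$ such that $\varphi(\Gamma,v)\le\varphi(\bar\Gamma,v)\le\varphi(\bar\Gamma,v')$ for all $\Gamma\in\mathcal P_R$ and all $v'$.*

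Such a $v$ is called a *multiplier*. No continuity is demanded of it. Since $\mathcal P_R$ is a cone, the saddle-point inequalities are equivalent to

$$R_{\bar\Gamma}=R,\qquad\mathcal E(\bar\Gamma)+v(R)=0,\qquad\mathcal E(\Gamma)+v(R_\Gamma)\ge0\quad(\Gamma\in\mathcal P_R).\tag{3}$$

## 3. Existence of a Saddle-Point

Part (a) of the following lemma is known; see Harriman [9], Lieb [14] and, for spin, Gontier [8].

LEMMA 1. (a) *A positive semidefinite matrix function $X$ is of the form $R_\Gamma$, $\Gamma\in\mathcal P$, if and only if $\sqrt X\in H^1$.*

(b) *For $S\in\mathcal X$ and small $|t|$, the function $R+tS$ is of this form.*

PROOF. Let $\theta\in H^1(\mathbb R^d;\mathbb C^m)$ with $\|\theta\|=1$, and let $u(s)$ be the integral of $|\theta|^2$ over the half-space $x^1<s$. Then $u'\in W^{1,1}(\mathbb R)\subset L^\infty$. The functions $\theta e^{2\pi iju(x^1)}$, $j=1,\dots,N$, are thus in $H^1$, and they are orthonormal. Their Slater determinant, formed with a fixed unit vector of $\mathbb C^p$, has density $N\theta\theta^*$. Scaling and summing over the columns of $\sqrt X$ proves the sufficiency in (a).

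For (b), write $R=\Psi\Psi^*$ with $\Psi=\sqrt R$, and $S=\Theta\Theta^*-\Theta'\Theta'^*$. For small $|t|$ we have $X=R+tS\ge R/2$. At a given point choose an eigenbasis of $X$, with eigenvalues $\ell_a$. The $a$-th rows of $\Psi,\Theta,\Theta'$ have length at most $C\sqrt{\ell_a}$. With $g=|\nabla\Psi|+|\nabla\Theta|+|\nabla\Theta'|$, it follows that for $\delta>0$

$$\big|(\partial\sqrt{X+\delta})_{ab}\big|=\frac{|(\partial X)_{ab}|}{\sqrt{\ell_a+\delta}+\sqrt{\ell_b+\delta}}\le Cg .$$

Letting $\delta\to0$ gives $\sqrt X\in H^1$. The same estimate for $X=Y^{(1)}Y^{(1)*}$ proves the necessity in (a), q.e.d.

By (b) with $S=-R_\Gamma$, an operator $\Gamma\in\mathcal P$ lies in $\mathcal P_R$ exactly when a positive multiple of it is a summand of a feasible operator. Passing to $\mathcal P_R$ thus corresponds to deleting the variables which fail condition (19) of Uzawa's paper.

THEOREM 1. *Assume* (1) *and* (2). *The Maximum Problem has a solution, and $\bar\Gamma$ is a solution if and only if $(\bar\Gamma,v)$ is a saddle-point for some $v$.*

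PROOF. Existence follows as in [14]. Choose a continuous $a\ge0$, tending to infinity at infinity, with $\int a\rho<\infty$. The operator $-\Delta+\sum_ia(x_i)$ has compact resolvent, and its expectation is bounded along an optimizing sequence. A subsequence therefore converges in trace norm. Under this convergence $R_\Gamma$ is continuous in $L^1$ and $\mathcal E$ is lower semicontinuous, so the limit is optimal.

Relations (3) imply optimality. Conversely, let $\bar\Gamma$ be optimal and put $F(S)=\inf\{\mathcal E(\Gamma):R_\Gamma=S\}$ for $S\in\mathcal X$. This is a convex function with values in $[0,\infty]$. By Lemma 1(b) its directional derivative at $R$ is finite and sublinear on $\mathcal X$. The Hahn-Banach theorem gives a linear minorant $-v$ of this derivative. Then $F(S)+v(S)\ge F(R)+v(R)$ for all $S$, so $(\bar\Gamma,v)$ is a saddle-point, q.e.d.

## 4. The Form of the Multiplier

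For $S\in\mathcal X$, let $\xi_S(x)$ be the Hermitian matrix which vanishes on $\ker R(x)$ and solves

$$\xi_SR+R\xi_S=2S.$$

For $m=1$ it is $S/\rho$ on $\{\rho>0\}$. For $0<\varepsilon\le1$ put

$$e=\varepsilon(1+\rho),\qquad R_\varepsilon=R+eI,$$

and let $\xi_{S,\varepsilon}$ solve the same equation with $R_\varepsilon$ in place of $R$. Then $\xi_{S,\varepsilon}\to\xi_S$ pointwise as $\varepsilon\to0$. Let $\mathcal A$ be the space of bounded $f\in H^1_{\rm loc}(\mathbb R^d)$ with $\sqrt{1+\rho}\,\nabla f\in L^2$.

LEMMA 2. *Let $\Psi,\Theta$ be families with $\Psi\Psi^*=R$ and $S=\Theta\Theta^*\le cR$. Then $0\le\xi_{S,\varepsilon}\le cI$, the entries of $\xi_{S,\varepsilon}$ lie in $\mathcal A$, and $\xi_{S,\varepsilon}\Psi\to\xi_S\Psi$ weakly in $H^1$. The family $\xi_S\Psi$ is dominated, and*

$$\|\xi_S\Psi\|^2\le c\|\Theta\|^2,\qquad\|\nabla(\xi_S\Psi)\|\le C\big(\|\nabla\Psi\|+\|\nabla\Theta\|\big),\tag{4}$$

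*where $C$ depends only on $c$ and $m$.*

PROOF. Write $\xi=\xi_{S,\varepsilon}$. The formula $\xi=2\int_0^\infty\exp(-tR_\varepsilon)\,S\exp(-tR_\varepsilon)\,dt$ gives $0\le\xi\le cI$.

At a given point choose an eigenbasis of $R$, with eigenvalues $r_a$. The $a$-th rows of $\Psi$ and $\Theta$ have length at most $C\sqrt{r_a}$. Since

$$|\xi_{ab}|=\frac{2|S_{ab}|}{r_a+r_b+2e}\le\frac{C\sqrt{r_ar_b}}{r_a+r_b+2e},$$

the same is true of the $a$-th row of $\xi\Psi$. Hence $(\xi\Psi)(\xi\Psi)^*\le CR$.

Differentiating the equation for $\xi$ gives

$$(r_a+r_b+2e)(\partial\xi)_{ab}=\big(2\partial S-\xi\,\partial R-(\partial R)\xi-2(\partial e)\xi\big)_{ab}.$$

Put $g=|\nabla\Psi|+|\nabla\Theta|$, and expand $\partial S$ and $\partial R$ by the product rule. By the row bounds, the first three terms on the right are at most $Cg(\sqrt{r_a}+\sqrt{r_b})$. Also $|\partial e|\le2\sqrt e\,|\nabla\Psi|$. Therefore

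$$|(\partial\xi)_{ab}|\le Cg\,(r_a+r_b+e)^{-1/2}.$$

This shows that the entries of $\xi$ are in $\mathcal A$, and that $|\nabla(\xi\Psi)|\le Cg$ uniformly in $\varepsilon$. Letting $\varepsilon\to0$ yields the weak convergence, the domination and the second inequality of (4). The first follows from $\operatorname{tr}(\xi_S^2R)\le c\operatorname{tr}(\xi_SR)=c\operatorname{tr}S$, q.e.d.

Put $\tau=\sum_j(\partial_j\Psi)(\partial_j\Psi)^*\in L^1$. For Hermitian $\xi$ with entries in $\mathcal A$, the product rule gives

$$\operatorname{Re}\langle\nabla(\xi\Psi),\nabla\Psi\rangle=\int\operatorname{tr}(\tau\xi)+\frac12\int\operatorname{tr}(\nabla R\cdot\nabla\xi).\tag{5}$$

By Lemma 2 and linearity, the limit

$$(\Delta R,\xi_S):=-\lim_{\varepsilon\to0}\int\operatorname{tr}(\nabla R\cdot\nabla\xi_{S,\varepsilon})\tag{6}$$

exists for every $S\in\mathcal X$. It depends only on $R$ and $S$.

From now on $(\bar\Gamma,v)$ is an arbitrary saddle-point. We write $\bar\Gamma=N^{-1}\sum_k|\Phi_k\rangle\langle\Phi_k|$ and put $\Psi=\Phi^{(1)}$, so that $\Psi\Psi^*=R$.

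The dominated families over a given $K$ form a vector space. By polarization, $\Theta\Theta'^*\in\mathcal X+i\mathcal X$ for any two of them. We extend $v$ complex-linearly and define the Hermitian form

$$Q(\Theta',\Theta)=\langle\nabla\Theta',\nabla\Theta\rangle+v(\Theta\Theta'^*),\qquad Q(\Theta)=Q(\Theta,\Theta).$$

LEMMA 3. *There is a constant $C_0$ such that $Q_+=Q+C_0\langle\cdot,\cdot\rangle$ satisfies $Q_+(\Theta)\ge\|\Theta\|^2$ for all dominated families $\Theta$.*

PROOF. Fix an $N$-dimensional subspace $Z$ of $\mathcal M$. For each column $\theta_\alpha$ choose orthonormal $z_{\alpha2},\dots,z_{\alpha N}\in Z$ orthogonal to $\theta_\alpha$. Let $D_\alpha$ be the Slater determinant of $\theta_\alpha,z_{\alpha2},\dots,z_{\alpha N}$, which has norm $\|\theta_\alpha\|$. Put $\Gamma=\sum_\alpha|D_\alpha\rangle\langle D_\alpha|$. Then

$$R_\Gamma=\Theta\Theta^*+S',\qquad S'=\sum_{\alpha,j}\|\theta_\alpha\|^2z_{\alpha j}z_{\alpha j}^*.$$

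The function $S'$ lies in a fixed finite-dimensional subspace of $\mathcal X$. Hence $\Gamma\in\mathcal P_R$ and $|v(S')|\le C\|\Theta\|^2$.

For a determinant of orthonormal functions $u_i$, the expectation of $W$ is at most

$$2\sum_{i<j}\iint w(x-y)|u_i(x)|^2|u_j(y)|^2\,dx\,dy .$$

In our determinants $u_j\in Z$ for $j\ge2$, so (1) bounds this by a constant. Thus $\mathcal E(\Gamma)\le\|\nabla\Theta\|^2+C\|\Theta\|^2$. Now (3) gives $Q(\Theta)\ge-C\|\Theta\|^2$, q.e.d.

We say that $\Theta_n\to\Theta$ *dominatedly* if $\Theta_n\to\Theta$ in $H^1$ and $\Theta_n\Theta_n^*\le cR$ with $c$ independent of $n$.

THEOREM 2. *Assume* (1) *and* (2), *and let $v$ be any multiplier.*

(a) *If $\Theta_n\to\Theta$ dominatedly, then $Q_+(\Theta_n-\Theta)\to0$.*

(b) *There are a real number $\mu$ and an integrable positive semidefinite matrix function $\Lambda$ such that*

$$v(S)=\frac12(\Delta R,\xi_S)-\int\operatorname{tr}(\Lambda\xi_S)+\mu\int\operatorname{tr}S\qquad(S\in\mathcal X).\tag{7}$$

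PROOF. Consider the sequences $Y$, not necessarily antisymmetric, for which every $Y^{(i)}$ is a dominated family. On this vector space define

$$B(Y',Y)=\sum_{i=1}^NQ(Y'^{(i)},Y^{(i)})+\langle Y',WY\rangle .$$

If $Y$ is antisymmetric and represents $\Gamma$, then $B(Y,Y)=N(\mathcal E(\Gamma)+v(R_\Gamma))$. By (3) this is non-negative and vanishes for $Y=\Phi$. The Cauchy-Schwarz inequality gives

$$B(Y,\Phi)=0\tag{8}$$

for antisymmetric $Y$. Since $B$ is invariant under permutations of the particles, $B(Y,\Phi)$ is unchanged when $Y$ is antisymmetrized. Hence (8) holds for all $Y$ in the space.

Let $\xi$ be any bounded measurable Hermitian matrix function, and let $\xi_1$ denote its action on the first particle. For $i\ge2$, $\xi_1$ acts on $\Phi^{(i)}$ as a bounded self-adjoint operator on $K$, independent of $x_i$. So $(\xi_1\Phi)^{(i)}$ is a dominated family however rough $\xi$ may be. We can therefore define a linear functional

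$$\kappa(\xi)=\sum_{i\ge2}Q_+\big((\xi_1\Phi)^{(i)},\Phi^{(i)}\big)+\langle\xi_1\Phi,W\Phi\rangle .$$

A bounded self-adjoint operator on $K$ can be moved from one argument of $Q_+$ to the other. For $\xi\ge0$ we move $\xi_1^{1/2}$ and obtain

$$\kappa(\xi)=\sum_{i\ge2}Q_+\big((\xi_1^{1/2}\Phi)^{(i)}\big)+\|W^{1/2}\xi_1^{1/2}\Phi\|^2\ge0.\tag{9}$$

In particular $\kappa$ is real.

Suppose in addition that $\xi\Psi$ is a dominated family. Then $Y=\xi_1\Phi$ is allowed in (8). Taking real parts, and putting $\mu=(N-1)C_0$, we find

$$v\big(\tfrac12(\xi R+R\xi)\big)=-\operatorname{Re}\langle\nabla(\xi\Psi),\nabla\Psi\rangle-\kappa(\xi)+\mu\int\operatorname{tr}(\xi R).\tag{10}$$

The unknown $v$ occurs on the right as well, inside $\kappa$, but by (9) that term has a sign.

To prove (a), we may subtract the limit and suppose $\Theta=0$. Let $S_n=\Theta_n\Theta_n^*$. By Lemma 2, (10) applies to $\xi_{S_n}\ge0$. Dropping $\kappa$ gives

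$$0\le Q_+(\Theta_n)\le\|\nabla\Theta_n\|^2+(C_0+\mu)\|\Theta_n\|^2-\operatorname{Re}\langle\nabla(\xi_{S_n}\Psi),\nabla\Psi\rangle .$$

By (4), $\xi_{S_n}\Psi$ is bounded in $H^1$ and tends to $0$ in $L^2$. It therefore tends to $0$ weakly in $H^1$, and (a) follows.

To prove (b), let measurable sets $E_n$ decrease to a null set. For $i\ge2$ the families $(1_{E_n}(x_1)\Phi)^{(i)}$ tend to $0$ dominatedly. By (a) and (9), $\kappa(1_{E_n}I)\to0$. Hence, for each constant matrix $P\ge0$, the set function $E\mapsto\kappa(1_EP)$ is a finite, absolutely continuous measure. Being positive, $\kappa$ is also continuous in the supremum norm. The Radon-Nikodym theorem now gives

$$\kappa(\xi)=\int\operatorname{tr}(\Lambda_1\xi),\qquad0\le\Lambda_1\in L^1 .$$

Put $\Lambda=\Lambda_1+\tau$. Then (10) for $\xi=\xi_S$, together with (5) and (6), is (7), q.e.d.

## 5. The Kuhn-Tucker Theorem

It remains to turn $v$ into a Hamiltonian. We need two approximation lemmas. The first is a form of a theorem of Röckner and Zhang [17]; we include a short proof.

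LEMMA 4. *For $f\in\mathcal A$ there are uniformly bounded $f_n\in C_c^\infty(\mathbb R^d)$ such that $f_n\to f$ almost everywhere and $\sqrt\rho\,\nabla f_n\to\sqrt\rho\,\nabla f$ in $L^2$.*

PROOF. Put $\sigma=\rho+\exp(-|x|^2)$. Then $|\nabla\sigma|+|\nabla(\sigma f)|\le\sqrt\sigma\,g$ for some $g\in L^2$. Let $G_t$ be the approximate identity generated by a multiple of $\exp(-\sqrt{1+|x|^2})$, and put

$$k_t=\frac{G_t*(\sigma f)}{G_t*\sigma},\qquad f_t=G_t*k_t .$$

These functions are smooth, Lipschitz, and bounded by $\|f\|_\infty$. They tend to $f$ in $L^1_{\rm loc}$ as $t\to0$.

The quotient rule and the Cauchy-Schwarz inequality give $(G_t*\sigma)|\nabla k_t|^2\le C\,G_t*g^2$. By Jensen's inequality,

$$\int\sigma|\nabla f_t|^2\le\int(G_t*\sigma)|\nabla k_t|^2\le C\|g\|^2 .$$

Let $\chi\in C_c^\infty$ equal $1$ near $0$. Then $\chi(tx)f_t$ tends weakly to $f$ in the Hilbert space with squared norm $\int\sigma(|f|^2+|\nabla f|^2)$. By Mazur's lemma, suitable convex combinations converge strongly, and a subsequence of these converges almost everywhere, q.e.d.

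LEMMA 5. *Let $\Psi$ be any family with $\Psi\Psi^*=R$, and let $\psi_\alpha$ be its columns in some basis. The span of the functions $\eta\psi_\alpha$, $\eta\in C_c^\infty(\mathbb R^d)$, is dense in $\mathcal M$ for the norm $Q_+^{1/2}$.*

PROOF. Let $\phi\in\mathcal M$ and $g=|\nabla\Psi|+|\nabla\phi|$. Put

$$y=R_\varepsilon^{-1}\phi,\qquad f=\Psi^*y,\qquad\phi_\varepsilon=\Psi f=\phi-ey .$$

The constants below do not depend on $\varepsilon$. We have $|R_\varepsilon^{-1/2}\Psi|+|R_\varepsilon^{-1/2}\phi|\le C$ and $R_\varepsilon\ge eI$. Hence $|f|\le C$ and $|y|\le Ce^{-1/2}$. From

$$R_\varepsilon\,\partial y=\partial\phi-(\partial\Psi)f-(\partial e)y-\Psi(\partial\Psi)^*y$$

we get $|R_\varepsilon^{1/2}\partial y|\le Cge^{-1/2}$. Consequently

$$|\nabla f|\le Cge^{-1/2},\qquad|\nabla\phi_\varepsilon|\le Cg,\qquad\phi_\varepsilon\phi_\varepsilon^*\le CR.\tag{11}$$

We now pass to the limit three times.

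First, $\phi_\varepsilon\to\phi$ in $L^2$, because $\phi(x)\in\operatorname{ran}R(x)$. By (11) and Mazur's lemma, convex combinations of the $\phi_\varepsilon$ converge to $\phi$ dominatedly.

Second, for fixed $\varepsilon$, the sums $\sum_{\alpha\le n}f_\alpha\psi_\alpha$ converge to $\phi_\varepsilon$ dominatedly. Indeed their gradients converge pointwise and are bounded by $|f||\nabla\Psi|+\sqrt\rho\,|\nabla f|\in L^2$.

Third, each $f_\alpha$ lies in $\mathcal A$. By Lemma 4, $f_\alpha\psi_\alpha$ is a dominated limit of functions $\eta\psi_\alpha$.

By Theorem 2(a), all three limits hold in the norm $Q_+^{1/2}$, q.e.d.

THEOREM 3. *Let $w$ satisfy* (1) *and let $R$ be any density satisfying* (2). *Let $\bar\Gamma$ be any solution of the Maximum Problem, and $v$ a corresponding multiplier, as furnished by Theorem 1.*

(a) *The form $Q(\phi)=\|\nabla\phi\|^2+v(\phi\phi^*)$ on $\mathcal M$ is bounded below and closable in $\mathcal H$. Its closure defines a self-adjoint operator $h$, for which $\sqrt R\,C_c^\infty(\mathbb R^d;\mathbb C^m)$ is a form core.*

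(b) *The form of $\sum_ih_i+W$ on the span $\mathcal T$ of the Slater determinants of elements of $\mathcal M\otimes\mathbb C^p$ is non-negative and closable. If $H$ is the associated self-adjoint operator on $\bigwedge^N(\mathcal H\otimes\mathbb C^p)$, then the range of $\bar\Gamma$ lies in $\ker H$.*

*Thus $R$ is the density of a mixture of ground states of $H$.*

PROOF. (a) The lower bound is Lemma 3. Let $\mathcal D$ be the space of those $\psi\in\mathcal M$ for which

$$|Q(\phi,\psi)|\le C_\psi\|\phi\|\qquad\text{for all }\phi\in\mathcal M .$$

We shall show that $\mathcal D$ is dense in $\mathcal M$ for the norm $Q_+^{1/2}$.

Let $T=t_1\otimes t_2\otimes\dots\otimes t_N$, where $t_1\in\ell^2\otimes\mathbb C^p$ and each other $t_i$ is a product vector in $\mathcal M\otimes\mathbb C^p$. This is a vector of the space $K$ belonging to $\Psi=\Phi^{(1)}$. Let $\psi_T\in\mathcal M$ be the contraction of $\Psi$ with $T$.

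Apply (8) to $Y=\phi\otimes T$. The term with $i=1$ is $Q(\phi,\psi_T)$. For $i\ge2$, $Q_+(Y^{(i)})$ is a constant multiple of $\|\phi\|^2$. Also $\langle Y,WY\rangle\le C_T\|\phi\|^2$ by (1), since every pair of particles contains one other than the first. By the Cauchy-Schwarz inequality for $Q_+$, for $W$ and in $L^2$, all the remaining terms of (8) are at most $C_T\|\phi\|$. Hence $\psi_T\in\mathcal D$.

The columns of every $\Phi^{(i)}$ lie in $\mathcal M$. So $\Psi$ takes its values in $\mathbb C^m\otimes K_0$, where $K_0$ is the closed span of the vectors $T$. Choose an orthonormal basis of $K_0$ consisting of finite combinations of such vectors. In this basis all columns $\psi_\alpha$ of $\Psi$ lie in $\mathcal D$.

Next, let $\eta\in C_c^\infty$ be real. Since $v$ depends only on pointwise products, it cancels from the difference

$$Q(\phi,\eta\psi)-Q(\eta\phi,\psi)=-\langle\phi,\,2\nabla\eta\cdot\nabla\psi+(\Delta\eta)\psi\rangle .$$

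Hence $\eta\psi_\alpha\in\mathcal D$, and $\mathcal D$ is dense by Lemma 5.

Now let $\phi_n\to0$ in $L^2$ be a Cauchy sequence for $Q_+$. Then $Q_+(\phi_n,\psi)\to0$ for all $\psi\in\mathcal D$. The limit of $\phi_n$ in the completion of $\mathcal M$ is thus orthogonal to a dense subspace, so $Q_+(\phi_n)\to0$. This proves closability. The statement on the core is Lemma 5 for the family $\sqrt R$.

(b) On $\mathcal T$ the form in question is $B$, which is non-negative by (3). It is closable, being the restriction of a sum of closed semibounded forms.

By the Schmidt decomposition, choose a basis of $K$ in which the columns $\psi_\alpha$ of $\Psi$ are mutually orthogonal in $L^2$. Let $P_n$ be the orthogonal projection onto $\operatorname{span}(\psi_1,\dots,\psi_n)\otimes\mathbb C^p$, and put

$$\Phi_k^n=P_n^{\otimes N}\Phi_k\in\mathcal T.$$

The factor $P_n$ acting on the first particle deletes the columns of $\Psi$ beyond the $n$-th. The other factors form projections on $K$ which, by antisymmetry, converge strongly to a projection fixing $\Psi$. Hence $(\Phi^n)^{(1)}\to\Psi$ dominatedly.

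The same holds for every particle and for each $k$ separately. By Theorem 2(a) and (1), $\Phi_k^n$ is a Cauchy sequence in the form norm, it tends to $\Phi_k$ in $L^2$, and

$$B(\Phi_k^n,\Phi_k^n)\to B(\Phi_k,\Phi_k).$$

The last number is zero, by (8) applied to the sequence whose only non-zero term is $\Phi_k$, in place $k$. So $\Phi_k$ lies in the form domain of $H\ge0$ and has energy zero. Hence $H\Phi_k=0$, q.e.d.

For $m=1$ the operator $h$ can be written out. We have $\Lambda\ge\tau\ge|\nabla\sqrt\rho|^2$, and $\Lambda$ vanishes almost everywhere on $\{\rho=0\}$. So $\Lambda-|\nabla\sqrt\rho|^2=\lambda\rho$ with $\lambda\ge0$ and $\lambda\rho\in L^1$. Taking $\xi=|f|^2$ in (10) gives

$$Q(\sqrt\rho\,f)=\int\rho\,\big(|\nabla f|^2+(\mu-\lambda)|f|^2\big)\qquad(f\in C_c^\infty).$$

This is the form of $-\Delta+\Delta\sqrt\rho/\sqrt\rho+\mu-\lambda$. The potential for $N$ interacting particles thus differs from the one forced by a single particle only by a function integrable against $\rho$.

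## 6. Multipliers Which Are Functions

We say that $v$ is *given by the function* $V$ if $V$ is a measurable Hermitian matrix function, $VR+RV\in L^1_{\rm loc}$, and

$$v(S)=\int\operatorname{tr}(VS)$$

for all $S\in\mathcal X$ of compact support. The integral exists because

$$\operatorname{tr}(VS)=\tfrac12\operatorname{tr}\big((VR+RV)\xi_S\big).\tag{12}$$

THEOREM 4. *Assume* (1) *and* (2).

(a) *If the distribution $\Delta R$ is locally integrable, then every multiplier is given by a function $V$. If $\Delta R\in L^1$, then $V$ can be taken with $VR+RV\in L^1$.*

(b) *Suppose that on each compact set $R\ge c\rho I$ for some $c>0$; this is automatic for $m=1$. If some multiplier is given by a function $V$, then $\Delta R\in L^1_{\rm loc}$. If moreover $VR+RV\in L^1$, then $\Delta R\in L^1$.*

PROOF. (a) Let $S$ have compact support, so that $\xi_{S,\varepsilon}$ has too. Approximate its entries as in Lemma 4, and multiply the approximants by a fixed test function equal to $1$ near that support. Since $|\nabla R|\le2\sqrt\rho\,|\nabla\Psi|$, we may pass to the limit and obtain

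$$-\int\operatorname{tr}(\nabla R\cdot\nabla\xi_{S,\varepsilon})=\int\operatorname{tr}\big((\Delta R)\,\xi_{S,\varepsilon}\big).$$

Hence $(\Delta R,\xi_S)=\int\operatorname{tr}((\Delta R)\xi_S)$.

Let $\Pi(x)$ be the projection onto $\operatorname{ran}R(x)$. Let $V$ be the Hermitian solution, vanishing on $\ker R$, of

$$VR+RV=\Pi(\Delta R-2\Lambda+2\mu R)\Pi .$$

Since $\xi_S=\Pi\xi_S\Pi$, both assertions follow from (7) and (12).

(b) For a Hermitian matrix $\xi$ of test functions, the hypothesis makes $\xi\Psi$ a dominated family. By (10) and (5),

$$\Delta R=VR+RV+2\Lambda-2\mu R$$

in the sense of distributions. Since $\Lambda$ and $R$ are integrable, both assertions follow, q.e.d.

If $R$ is continuous and positive definite, then $\mathcal H$ is all of $L^2$. Cutting off and then mollifying are dominated approximations, so $C_c^\infty$ is a form core for $h$. If also $\Delta R\in L^1_{\rm loc}$, then $V\in L^1_{\rm loc}$, and $h$ is the ordinary Schrödinger operator $-\Delta+V$ obtained by closing its form on $C_c^\infty$. For $m=2$, $V$ consists of a scalar potential and a magnetic field coupled to the spin.

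Finally, the only term of (7) which can fail to be a function does not involve the interaction.

COROLLARY. *Let $R$ satisfy* (2). *Let $v$ be a multiplier for an interaction satisfying* (1), *and $v_0$ a multiplier for $w=0$. Then there is a measurable Hermitian matrix function $U$ with $UR+RU\in L^1$ such that*

$$v_0(S)-v(S)=\int\operatorname{tr}(US)\qquad\text{for all }S\in\mathcal X .$$

PROOF. Subtract the two formulas (7), with data $(\Lambda_0,\mu_0)$ and $(\Lambda,\mu)$. Let $U$ be the solution, vanishing on $\ker R$, of

$$UR+RU=2\Pi\big(\Lambda-\Lambda_0+(\mu_0-\mu)R\big)\Pi ,$$

and use (12), q.e.d.

The function $U$ is the Hartree-exchange-correlation potential. Suppose in particular that $R$ is the density or spin-density matrix of a ground state of a Coulomb molecule, with nuclear potential $V_{\rm ext}$ and energy $E$. Then $V_{\rm ext}-E/N$ gives a multiplier. By the Corollary and Theorem 3, $R$ is the density of a mixture of ground states of non-interacting electrons in the potential $V_{\rm ext}-E/N+U$, the operator being defined by closing its form on $\mathcal M$. This is consistent with [16], which excludes potentials in $L^{3/2}+L^\infty$.
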